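\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\begin{document}

\title{A Short Proof of Threshold Optimality for Cached Status Updates in an Energy Harvesting Gossip Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a model of Delfani and Pappas in which an aggregator answers the requests of a gossiping network, either from its cache or with a fresh sample from an energy harvesting sensor. The battery is finite, the version ages are capped, and the random inputs are i.i.d.\ over time and unaffected by the decisions. Their main result concerns the states in which no node is fresher than the aggregator. In these states, the action that minimizes the average Version Age of Information does not depend on the ages of the nodes, and it follows a battery-dependent threshold in the age of the aggregator. We give a short sample-path proof. Each node's age is cut at the age of the initially cached packet. The lower part does not depend on the initial ages of the nodes, and the upper part does not depend on the actions. The proof needs no value iteration and applies to every solution of Bellman's equation and to every gossiping topology.
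\end{abstract}

\section{Introduction}

A monitoring network is useful only while its nodes hold recent information. The Version Age of Information (Version AoI, or simply age) of a node counts the changes of the source that the node has missed \cite{yates}. When the sensor runs on harvested energy, fresh samples are scarce. A cache can answer requests without using that energy, and gossiping spreads each answer to other nodes. The control problem is to decide when a fresh sample is worth its cost.

Delfani and Pappas \cite{DP} cast this problem as a Markov Decision Process (MDP) for a ring of $K$ nodes. Although the cost is the average age of the nodes, they found that the optimal decision ignores these ages. It only compares the age of the cache with a threshold set by the battery level.

This paper derives their result from one observation. Suppose that no node is initially fresher than the cache. Let $\rho(t)$ be the age at time $t$ of the packet that the cache held at time $0$, and split the age of node $k$ as
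\begin{equation}\label{split}
\Delta_k(t)=\min\{\Delta_k(t),\rho(t)\}+\big(\Delta_k(t)-\rho(t)\big)^+ .
\end{equation}
The first term counts missing versions that are newer than that packet. No node starts with any of them, so the initial ages of the nodes do not affect this term. The second term counts the other missing versions. Any answer of the aggregator, cached or fresh, makes up for all of them, so the actions do not affect this term. The initial ages of the nodes therefore add the same amount to the cost of every policy.

\subsection{Related Works}

The structural result consists of Theorems 1 and 2 of \cite{DP}; our numbering and comparisons refer to the arXiv version of that paper. Its independence statement is obtained from an identity between four values of the value function, indexed by the subsets of nodes. The identity is carried through value iteration by expanding the Bellman operator, with separate cases for the battery level. A second induction gives monotonicity, and a reachability analysis of the whole network gives Bellman's equation. The surveys \cite{kaswan,luo} report the result. We know of no other proof of the independence statement.

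The closest precedent for \eqref{split} is in later work of the same authors on satellite and multi-hop networks \cite{DPleo,DPhop}. There, updates enter through one node. The age at any other node is a delayed copy of the age at the entry node, plus a term that the policy cannot influence. In the present model, updates enter at every node and can overtake one another. For uncontrolled gossip, Maranzatto and Michelen \cite{MM} describe the ages through first passage percolation.

Hasan and Arafa \cite{HA2,HAn} prove sampling thresholds in a different gossip model, in which the transmitter also selects whom to serve. Their thresholds are defined for fixed receiver ages and may depend on them. The last step of our proof of Theorem 2, which combines monotonicity with the fact that a fresh sample erases the age of the cache, is the one used in \cite{DP,HA2,HAn}.

The general tools below are also known. Running two systems on the same random inputs is a standard method in queueing control \cite{LNT}. The vanishing discount and telescoping arguments are textbook material \cite{ross,bertsekas}.

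\subsection{Contributions}

The new ingredient is the splitting \eqref{split}, made precise in Lemma 1. For the finite model of Section \ref{model}, it gives the following.
\begin{itemize}
\item Where no node is fresher than the aggregator, the optimal action is independent of the ages of the nodes. A comparison of two trajectories replaces the induction over subsets.
\item The system forgets its initial ages after $\Delta_{max}$ source changes. This leads to the threshold structure and to the existence of a solution of Bellman's equation, without any study of which age vectors are reachable.
\item Neither the ring topology nor the convergence of value iteration is used, and the caps on the battery and the ages are kept throughout.
\end{itemize}
No result of \cite{DP} is assumed. The only outside result we use is the optimality equation of a finite discounted MDP.

\section{System Model and Problem Formulation}
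\label{model}

Time is slotted. The system consists of a sensor with a battery of size $B\ge1$, an aggregator C that caches the latest sample, and nodes $1,\dots,K$. All ages are capped at $M=\Delta_{max}\ge1$. The random input $\omega(t)$ of slot $t$ has four independent components, and the inputs of different slots are i.i.d.:
\begin{itemize}
\item The energy arrival $e(t)\in\{0,1\}$ equals $1$ with probability $\beta\in(0,1)$.
\item The source change $z(t)\in\{0,1\}$ equals $1$ with probability $p\in(0,1]$.
\item The served node is $r(t)\in\{0,1,\dots,K\}$, where $0$ means that there is no request. Node $k$ is served with probability $q_k$, and $0<\sum_k q_k\le1$.
\item The gossip pattern is a family of sets $N_k(t)\subseteq\{1,\dots,K\}$. The set $N_k(t)$ consists of $k$ and the nodes that $k$ hears in slot $t$. The law of this family is arbitrary.
\end{itemize}
The ring of \cite{DP} is the case in which, independently over $k$, we have $N_k=\{k-1,k\}$ (indices modulo $K$) with probability $\lambda_k\in[0,1]$, and $N_k=\{k\}$ otherwise.

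\subsection{Markov Decision Process Formulation}

\begin{itemize}
\item \textbf{States}: A state is $s=(b,\Delta_1,\dots,\Delta_K,\Delta_C)$. Here $b\in\{0,\dots,B\}$ is the battery level, and the ages of the nodes and of C lie in $\{0,\dots,M\}$.
\item \textbf{Actions}: Action $a=1$ asks for a fresh sample, and $a=0$ uses the cache.
\item \textbf{Cost}: A slot in state $s$ costs $C(s)=\frac1K\sum_{k=1}^K\Delta_k$.
\end{itemize}

A policy $\pi$ specifies each action $a(t)$ as a function of $\omega(0),\dots,\omega(t-1)$ and, possibly, an independent random seed. Once the initial state is given, every rule based on past states and actions has this form. With this convention, a policy produces the \emph{same actions from every initial state}. The problem is
\begin{equation}\label{problem}
\min_\pi\ \limsup_{T\to\infty}\frac1T\,E\left[\sum_{t=0}^{T-1}C(s(t))\right].
\end{equation}

\subsection{Transition Probabilities}

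Write $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$, and $x\oplus z=(x+z)\wedge M$. Let $u=1$ if a sample is actually taken, that is, if $a=1$, $b\ge1$, and $r\ne0$. Let $u=0$ otherwise. The next state $s'=f(s,a,\omega)$ is given by
\begin{equation}\label{dyn}
\begin{aligned}
b'&=(b-u+e)\wedge B,\\
\Delta_C'&=\big((1-u)\Delta_C\big)\oplus z,\\
\Delta_k'&=\begin{cases}
\Delta_C', & k=r,\\
\big(\min_{j\in N_k}\Delta_j\big)\oplus z, & k\ne r.
\end{cases}
\end{aligned}
\end{equation}
Thus $P[s'|s,a]=P[f(s,a,\omega)=s']$. For the ring, these are the transitions of \cite[Sec.~II-B]{DP}, with the caps imposed by the state space written out. Note that $u$ and $b'$ do not involve the ages.

\section{Analytical Results}

We begin with the sample-path lemma. Given $\rho(0)\in\{0,\dots,M\}$, let
\[
\rho(t+1)=\rho(t)\oplus z(t),
\]
which is the age of a packet that is never replaced. Let $s\wedge\rho$ denote the state obtained from $s$ by replacing each of its $K+1$ ages $\Delta$ with $\Delta\wedge\rho$. Finally, let
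\[
\tau=\min\{t: z(0)+\dots+z(t-1)=M\}.
\]
This time depends only on the inputs, and it satisfies $\tau\ge1$ and $E[\tau]=M/p$.

\medskip
\textbf{Lemma 1.} \textit{Fix the sequences of inputs and actions, and let $s(t)$ be the resulting trajectory from $s(0)$.}
\begin{enumerate}
\item[(a)] \textit{The trajectory from $s(0)\wedge\rho(0)$ is $s(t)\wedge\rho(t)$.}
\item[(b)] \textit{If $\rho(0)=\Delta_C(0)$, then $(\Delta_k(t)-\rho(t))^+$ is the same for all action sequences.}
\item[(c)] \textit{For $t\ge\tau$, the state $s(t)$ does not depend on the $K+1$ initial ages.}
\end{enumerate}

\textit{Proof:} See Appendix \ref{appL}. \hfill$\blacksquare$

\medskip
For a function $V$ on the states, put $V^a(s)=E[V(f(s,a,\omega))]$.

\medskip
\textbf{Proposition 1.} \textit{There are a constant $J$ and a function $V$ that satisfy Bellman's equation}
\begin{equation}\label{bellman}
J+V(s)=C(s)+\min\{V^0(s),V^1(s)\}
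\end{equation}
\textit{at every state. For any such pair and any initial state, $J$ is the optimal value of \eqref{problem}, and it is attained by always choosing a minimizing action in \eqref{bellman}.}

\textit{Proof:} See Appendix \ref{appP}. \hfill$\blacksquare$

\medskip
From now on, $(J,V)$ is an arbitrary solution of \eqref{bellman}, and $\Delta V=V^1-V^0$. As in \cite{DP}, the optimal policy $\pi^*$ is the rule that takes action $1$ if $\Delta V(s)<0$, and action $0$ otherwise.

\medskip
\textbf{Definition.} \textit{We call a state causal when $\Delta_C\le\min_k\Delta_k$.}

\medskip
By \eqref{dyn}, every successor of a causal state is causal.

\medskip
\textbf{Theorem 1.} \textit{Every causal state $s=(b,\Delta_1,\dots,\Delta_K,\Delta_C)$ satisfies}
\[
\Delta V(s)=\Delta V(b,\Delta_C,\dots,\Delta_C,\Delta_C).
\]
\textit{Hence, on causal states, the set of minimizing actions in \eqref{bellman} and the action $\pi^*(s)$ depend only on $b$ and $\Delta_C$.}

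\textit{Proof:} See Appendix \ref{appT1}. \hfill$\blacksquare$

\medskip
\textbf{Definition.} \textit{A threshold policy takes action $1$ exactly when $\Delta_C\ge\theta(b)$, for given numbers $\theta(b)\in\{0,\dots,M+1\}$. The value $M+1$ means that no sample is requested at level $b$.}

\medskip
\textbf{Theorem 2.} \textit{On causal states, $\pi^*$ coincides with a threshold policy. This threshold policy is optimal for \eqref{problem} from every initial state, causal or not.}

\textit{Proof:} See Appendix \ref{appT2}. \hfill$\blacksquare$

\medskip
Appendix \ref{appV} treats two variants that appear in \cite{DP}: a state that includes the requesting node, and transitions without caps. The results above do not rely on it.

\section{Conclusion}

We gave a short proof of the structure that Delfani and Pappas found for the optimal policy on causal states. The ages of the nodes drop out because their excess over the age of the cached packet is removed equally well by a cached answer and by a fresh one. The argument holds for any topology. It does require that the requests and the gossip pattern be unaffected by the actions, so it does not cover models such as \cite{HA2,HAn}, where the controller chooses whom to serve.

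\begin{thebibliography}{12}

\bibitem{yates}
R.~D. Yates, ``The age of gossip in networks,'' in \emph{IEEE International Symposium on Information Theory (ISIT)}, 2021.

\bibitem{DP}
E.~Delfani and N.~Pappas, ``Version age-optimal cached status updates in a gossiping network with energy harvesting sensor,'' arXiv:2311.01909, 2023. Journal version: \emph{IEEE Transactions on Communications}, vol.~73, no.~4, pp. 2344--2360, 2025.

\bibitem{kaswan}
P.~Kaswan, P.~Mitra, A.~Srivastava, and S.~Ulukus, ``Age of information in gossip networks: A friendly introduction and literature survey,'' arXiv:2312.16163.

\bibitem{luo}
J.~Luo, E.~Delfani, M.~Salimnejad, and N.~Pappas, ``From information freshness to semantics of information and goal-oriented communications,'' arXiv:2512.12758, 2025.

\bibitem{DPleo}
E.~Delfani and N.~Pappas, ``Semantics-aware updates from remote energy harvesting devices to interconnected LEO satellites,'' \emph{IEEE Communications Letters}, 2025, arXiv:2502.07069.

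\bibitem{DPhop}
E.~Delfani and N.~Pappas, ``Version-aware communication in multi-hop IoT networks with feedback,'' arXiv:2607.04996, 2026.

\bibitem{MM}
T.~J. Maranzatto and M.~Michelen, ``Age of gossip from connective properties via first passage percolation,'' arXiv:2409.12710, 2024.

\bibitem{HA2}
I.~Hasan and A.~Arafa, ``Semantic freshness optimal sampling and transmission for gossiping receivers,'' arXiv:2608.31140, 2026.

\bibitem{HAn}
I.~Hasan and A.~Arafa, ``Optimal sampling and transmission policy for information freshness in gossip networks,'' arXiv:2611.10952, 2026.

\bibitem{LNT}
Z.~Liu, P.~Nain, and D.~Towsley, ``Sample path methods in the control of queues,'' \emph{Queueing Systems}, vol.~21, 1995.

\bibitem{ross}
S.~M. Ross, \emph{Introduction to Stochastic Dynamic Programming}. Academic Press, 1983.

\bibitem{bertsekas}
D.~P. Bertsekas, \emph{Dynamic Programming and Optimal Control, Vol.~II}, 3rd~ed. Athena Scientific, 2007.

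\end{thebibliography}

\appendices

\section{Proof of Lemma 1}
\label{appL}

The maps $x\mapsto x\oplus z$, $x\mapsto x\wedge\rho$, and $x\mapsto x\vee\rho$ are nondecreasing, so each commutes with minima and maxima.

(a) Every new age in \eqref{dyn} has the form $y\oplus z$, where $y$ is either $0$ or the minimum of certain old ages. Which expression applies does not depend on the ages. Replacing each old age $\Delta$ with $\Delta\wedge\rho$ turns $y$ into $y\wedge\rho$, and
\[
(y\wedge\rho)\oplus z=(y\oplus z)\wedge(\rho\oplus z).
\]
Hence $f(s\wedge\rho,a,\omega)=f(s,a,\omega)\wedge(\rho\oplus z)$, and (a) follows by iteration.

(b) By \eqref{dyn}, we have $\Delta_C(t)\le\rho(t)$ for all $t$. Therefore $w_k=\Delta_k\vee\rho$ obeys
\[
w_k'=\begin{cases}
\rho\oplus z, & k=r,\\
\big(\min_{j\in N_k}w_j\big)\oplus z, & k\ne r.
\end{cases}
\]
No action appears in this recursion, and $(\Delta_k-\rho)^+=w_k-\rho$.

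(c) Take $\rho(0)=0$. For $t\ge\tau$ we have $\rho(t)=M$, so $s(t)=s(t)\wedge\rho(t)$. By (a), this is the state reached from $(b(0),0,\dots,0)$. \hfill$\blacksquare$

\section{Proof of Proposition 1}
\label{appP}

\textit{Existence.} We use the following standard fact about finite MDPs \cite{ross,bertsekas}. For $0<\alpha<1$, the minimum $V_\alpha(s)$ of $E\big[\sum_{t\ge0}\alpha^tC(s(t))\big]$ over policies, with $s(0)=s$, is attained, and
\begin{equation}\label{disc}
V_\alpha(s)=C(s)+\alpha\min\{V_\alpha^0(s),V_\alpha^1(s)\}.
\end{equation}

Suppose that $s$ and $\tilde s$ have the same battery level, and run from both a policy that is optimal for $\tilde s$. Lemma 1(c) and $0\le C\le M$ give $V_\alpha(s)\le V_\alpha(\tilde s)+M E[\tau]$.

For a general $s$, first steer the battery to the level $\tilde b$ of $\tilde s$, using $a=1$ above $\tilde b$ and $a=0$ below it. Each slot moves the battery one unit toward $\tilde b$ with probability at least $\varepsilon=\min\{\beta,(1-\beta)\sum_kq_k\}>0$. So this takes at most $B\varepsilon^{-B}$ slots on average. Continuing optimally from there, and using $V_\alpha\ge0$, we obtain
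\[
V_\alpha(s)-V_\alpha(\tilde s)\le M\big(B\varepsilon^{-B}+M/p\big)\quad\text{for all } s,\tilde s,\alpha.
\]

Fix a state $s_0$. Both $V_\alpha-V_\alpha(s_0)$ and $(1-\alpha)V_\alpha(s_0)\in[0,M]$ are bounded. Along some sequence $\alpha\uparrow1$, they converge to a function $V$ and a constant $J$. Subtracting $\alpha V_\alpha(s_0)$ from both sides of \eqref{disc} and taking the limit gives \eqref{bellman}.

\textit{Optimality.} For any solution of \eqref{bellman}, define
\[
\gamma(s,a)=C(s)-J+V^a(s)-V(s).
\]
Then $\gamma\ge0$, with equality exactly at the minimizing actions. Let $T$ be a constant or the time $\tau$. Under any policy started at $s$,
\begin{multline}\label{tele}
E\Big[\sum_{t<T}\big(C(s(t))-J\big)+V(s(T))\Big]\\
=V(s)+E\Big[\sum_{t<T}\gamma(s(t),a(t))\Big].
\end{multline}
To see this, write $V(s(T))-V(s)$ as the sum of $V(s(t+1))-V(s(t))$ over $t<T$. The event $\{t<T\}$, the state $s(t)$, and the action $a(t)$ are determined before $\omega(t)$ is drawn. Thus $V(s(t+1))$ may be replaced with $V^{a(t)}(s(t))$ in the expectation of each term. Summation and expectation can be exchanged because the terms are bounded and $E[T]<\infty$.

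Divide \eqref{tele} by a constant $T$ and let $T\to\infty$. Every policy has average cost at least $J$, and a policy that always takes a minimizing action has average cost $J$. \hfill$\blacksquare$

\section{Proof of Theorem 1}
\label{appT1}

Let $L(s,\pi)$ be the left side of \eqref{tele} with $T=\tau$. Once the first action is prescribed, the right side is smallest when all later actions have $\gamma=0$. Hence
\begin{equation}\label{rep}
\min_{\pi:\,a(0)=a}L(s,\pi)=V(s)+\gamma(s,a).
\end{equation}
In particular, $\Delta V(s)=\gamma(s,1)-\gamma(s,0)$ is the difference of the two minima in \eqref{rep}.

Let $s$ be causal, take $\rho(0)=\Delta_C$, and put
\[
\bar s=s\wedge\Delta_C=(b,\Delta_C,\dots,\Delta_C,\Delta_C).
\]
Run one policy $\pi$ from $s$ and from $\bar s$ on the same inputs. By Lemma 1(a), the two ages of node $k$ are $\Delta_k(t)$ and $\Delta_k(t)\wedge\rho(t)$. By Lemma 1(c), the two states agree at time $\tau$. Therefore
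\[
L(s,\pi)-L(\bar s,\pi)=E\left[\sum_{t<\tau}\frac1K\sum_{k=1}^K\big(\Delta_k(t)-\rho(t)\big)^+\right].
\]
By Lemma 1(b), the right side does not depend on $\pi$. Passing from $\bar s$ to $s$ thus adds the same constant to both minima in \eqref{rep}, and so $\Delta V(s)=\Delta V(\bar s)$. \hfill$\blacksquare$

\section{Proof of Theorem 2}
\label{appT2}

Fix the initial battery level, a policy, and the inputs. By \eqref{dyn}, each $C(s(t))$ is nondecreasing in the initial ages. By Lemma 1(c), $s(\tau)$ does not depend on them. Hence $L(s,\pi)$ is nondecreasing in the ages. So is $V$, since \eqref{rep} gives $V(s)=\min_\pi L(s,\pi)$.

The state $s_c=(b,M,\dots,M,c)$ is causal for every $c\in\{0,\dots,M\}$, and
\[
\Delta V(s_c)=E\big[V(f(s_c,1,\omega))-V(f(s_c,0,\omega))\big].
\]
If $b=0$ or $r=0$, the two terms in the bracket are equal. Otherwise, the first does not depend on $c$, and the second is nondecreasing in $c$. Thus $\Delta V(s_c)$ is nonincreasing in $c$. Let $\theta(b)$ be the least $c$ with $\Delta V(s_c)<0$, or $M+1$ if there is none. By Theorem 1, a causal state has $\pi^*(s)=1$ exactly when $\Delta_C\ge\theta(b)$.

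Finally, apply this threshold rule from any initial state. For $t\ge\tau$, Lemma 1(c) shows that $s(t)$ is also reached from the causal state $(b(0),0,\dots,0)$. So $s(t)$ is causal, and $\gamma(s(t),a(t))=0$. The right side of \eqref{tele} then stays bounded as the constant $T$ grows, and the average cost is $J$. \hfill$\blacksquare$

\section{Two Variants of the Model}
\label{appV}

\textit{Requesting node in the state.} In \cite[App.~E]{DP}, the aggregator sees $r(t)$ before choosing $a(t)$, so the state is $(s,r)$. The input of slot $t$ then contains $r(t+1)$ in place of $r(t)$. Lemma 1 concerns fixed sequences and is unaffected. Identity \eqref{tele} and Appendices \ref{appT1} and \ref{appT2} apply with the initial $r$ held fixed along with $b$. For existence, the argument of Appendix \ref{appP} bounds the differences of $U_\alpha(s)=E_r[V_\alpha(s,r)]$, the optimal cost before the first request is seen. The equation $V_\alpha(s,r)=C(s)+\alpha\min_aE[U_\alpha(f(s,a,\omega))\mid r]$ then bounds the differences of $V_\alpha$. Both theorems therefore hold with $(b,r)$ in place of $b$.

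\textit{Transitions without caps.} The computations in \cite{DP} are made on the value iterates $V_n$, starting from $V_0=0$, with formulas that omit the caps. Our argument covers this reading too, since Lemma 1(a) and (b) remain true when $B$ or $M$ is infinite. The iterate $V_n(s)$ is the least expected cost of $n$ slots, and $C(s)+V_n^a(s)$ is the least expected cost of $n+1$ slots with first action $a$. Use these finite-horizon costs in place of $L$. There is no terminal term, so Lemma 1(c) is not needed. In the definition of $s_c$, replace $M$ with any integer at least as large as the values of $c$ being compared. It follows that, on causal states, $\Delta V_n$ depends only on $(b,\Delta_C)$ and is nonincreasing in $\Delta_C$. Both properties pass to any finite pointwise limit of $V_n-V_n(s_0)$, where $s_0$ is a fixed reference state.

\end{document}
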